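# Exact bit allocation under multiple constraints on cumulated rates in subquadratic time per video unit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimum-distortion coding of $N$ independently coded video units under lower and upper bounds on every cumulated rate. Rates and distortions are integers, the distortion-rate relations need not be convex, and the selectable rates of each unit span at most $\Delta$ bits. We give a randomized algorithm that finds an exactly optimal allocation in time $\tilde O(N\Delta^{2-\varepsilon})$, for a constant $\varepsilon>0$, whatever the buffer size. The algorithm is a reduction to $(\min,+)$ convolution: convolution exponent $\rho<2$ yields $\varepsilon=(2-\rho)/60$, and a recently reported exponent yields $\tilde O(N\Delta^{1.998})$. By comparison, a trellis search of fixed width about the Lagrange-multiplier solution needs on the order of $\Delta^2$ states per unit to be exact. The same time bound follows for capacitated lot sizing with arbitrary integer production costs and linear holding costs, and for the weighted number of tardy jobs on one machine.

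**Keywords:** bit allocation, buffer control, Lagrange-multiplier optimization, trellis search, $(\min,+)$ convolution, randomized algorithms

## 1 INTRODUCTION

A delayed video encoder chooses quantizers for a window of video units jointly, and it must keep the cumulated rate between two boundaries set by the buffers and the channel. Shoham and Gersho [1] treated a single total-rate constraint by a Lagrange multiplier. Lin and Chen [2] treated the full set of constraints and obtained what they called the segmental uni-slope solution. They observed that this solution can be suboptimal for discrete rates, suggested a trellis search in its vicinity, and left the quantitative study of the suboptimality open. We ask how much the true optimum costs to compute.

The standard exact method is the trellis search of Ortega, Ramchandran and Vetterli [3]. With $N$ units, rate span $\Delta$ and buffer size $B$, it takes $O(NB\Delta)$ steps, which can reach $N^2\Delta^2$. The same dynamic program is classical in capacitated lot sizing [4,5] and in minimizing the weighted number of tardy jobs [6]. The improvements for the latter problem in [7,8] have bounds that still grow with the largest due date, the counterpart of $B$.

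The Lagrange-multiplier solution, on the other hand, can be computed in nearly linear time [9]. Under one constraint, exchange arguments place an optimum close to it [10,11]. This leads to the algorithms of Pawlewicz [12], with time $O(\Delta^4)$ beyond reading the input, and of Vaughn [13]. Klein, Polak and Rohwedder [14] use such arguments for tardy jobs whose weights equal their processing times. Adapted to our problem, they confine the search to $O(\Delta^2)$ states per unit, and we show that this width is needed. Thus $N\Delta^2$ is a barrier for a search about the Lagrange-multiplier solution, even one that spends constant time per state.

In this paper we pass that barrier. We reduce the problem to $(\min,+)$ convolution, which Alman and Vassilevska Williams [15] recently showed to be truly subquadratic. For independent coding with integer data, the result is a randomized exact algorithm with time $\tilde O(N\Delta^{2-\varepsilon})$. To our knowledge, no such bound was known even with two rates per unit and upper constraints only. Fast convolution applied one unit at a time does not suffice, since it still visits every state.

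The main new device is a screening test. Optimal paths through a block of units nearly fill every layer of the trellis close to the end of the block, and paths with different origins never meet. A small sample of exactly computed paths can therefore rule out most candidates for all the others. Several supporting ideas come from elsewhere. Separating boundary states from interior states is familiar from stencil computation [16]. Passing an array through a block with two rates per unit is known to cost $O(\Delta)$ per entry [17]. Extending only optimal partial solutions is akin to witness propagation [18,19]. Running many tests at once by signed aggregation and matrix multiplication follows Valiant [20].

Sec. 2 formulates the problem and states the main theorem. Sec. 3 establishes the properties of optimal solutions that we need. Sec. 4 derives the algorithms and their complexity, and Sec. 5 concludes.

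## 2 PROBLEM FORMULATION

Video unit $i$, $1\le i\le N$, has a nonempty finite set $\mathcal B_i$ of integer rates and an integer distortion $D_i(b)$ for each $b\in\mathcal B_i$. Nothing is assumed about the shape of these distortion-rate (D-R) relations. Given integers $L_k\le U_k$, an allocation is feasible if

$$L_k\le x_k:=\sum_{i=1}^k b_i\le U_k,\qquad k=1,\dots,N. \tag{1}$$

The objective is

$$\min_{b_i\in\mathcal B_i}\ \sum_{i=1}^N D_i(b_i)\quad\text{subject to (1).} \tag{2}$$

Let $\Delta\ge2$ be an integer with $\max\mathcal B_i-\min\mathcal B_i\le\Delta$ for all $i$. After shifting rates and bounds, we may assume $0\in\mathcal B_i\subseteq[0,\Delta]$ and $0\le L_k\le U_k\le N\Delta$.

Let $\bar D_i$ be the lower convex envelope of $D_i$ on $[0,\max\mathcal B_i]$. The *relaxed problem* minimizes $\sum\bar D_i(b_i)$ over real rates subject to (1). Call any minimizer $b^*$, with cumulated rates $x^*_k$, a *Lagrange-multiplier solution*. By linear programming duality there are $\lambda_1,\dots,\lambda_N$ such that $b_i^*$ minimizes $\bar D_i(b)+\lambda_i b$ and

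$$\lambda_k>\lambda_{k+1}\ \Rightarrow\ x_k^*=U_k,\qquad \lambda_k<\lambda_{k+1}\ \Rightarrow\ x_k^*=L_k. \tag{3}$$

Up to sign convention, these are the uni-slope and slope-change properties of [2]. With one variable per edge of each envelope, the relaxed problem is a linear resource allocation problem with $O(N\Delta)$ variables and $N$ nested two-sided constraints. It is solved in $O(N\Delta\log(N+1))$ operations by [9].

Write $(A\oplus K)(z)=\min_a\{A(a)+K(z-a)\}$. The notation $\tilde O$ hides factors polynomial in the logarithm of the problem size and in the bit length of the numbers. Call $\rho\in[1,2)$ *admissible* if $A\oplus K$ can be computed deterministically in time $\tilde O(n^\rho)$ for integer arrays of length $n$. Infinite entries are simulated by large integers. Following the breakthrough [15], deterministic exponents $1.99985$ and $1.8340$ for integer convolution are recorded in [21, Lemmas 3.11 and 3.9].

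THEOREM 2.1. **(The Main Theorem)** *Fix an admissible $\rho$ and let $\varepsilon=(2-\rho)/60$. A randomized algorithm runs in time $\tilde O(N\Delta^{2-\varepsilon})$ and, with probability at least $2/3$, returns an optimal solution of (2) or correctly reports infeasibility. For $\rho=1.834$ the time is $\tilde O(N\Delta^{1.998})$.*

Repeating the algorithm and keeping the best feasible allocation makes the error probability exponentially small.

Throughout, $h=\lceil C\ln(N\Delta)\rceil$ for a large constant $C$. "With high probability" (w.h.p.) means with failure probability below any prescribed inverse power of $N\Delta$, once the constants are large enough.

## 3 PROPERTIES OF THE OPTIMAL SOLUTION

We first determine how wide a search about $x^*$ must be. Call $b\in\mathcal B_i$ a *hull rate* if $D_i(b)=\bar D_i(b)$. Let $g$, with $1\le g\le\Delta$, be an integer bound on the gaps between consecutive hull rates of every unit.

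THEOREM 3.1. **(The Proximity Property)** *If (2) is feasible, then for any Lagrange-multiplier solution there is an optimal allocation with*
$$|x_k-x_k^*|<(g-1)\Delta+g\le\Delta^2\quad\text{for all }k.$$

*Proof.* We may assume $L_N=U_N$. Otherwise, append $U_N-L_N$ units with rates $\{0,1\}$, zero distortion and no intermediate constraints, and fix the final total at $U_N$.

Put $d_k=x_k-x_k^*$ and $r_i(b)=D_i(b)+\lambda_ib-\bar D_i(b_i^*)-\lambda_ib_i^*$. Summation by parts and (3) give, for every feasible allocation,

$$\sum_iD_i(b_i)=\sum_i\bar D_i(b_i^*)+\sum_ir_i(b_i)+\sum_{k<N}|\lambda_k-\lambda_{k+1}|\,|d_k|. \tag{4}$$

If $b_i>b_i^*$, *lowering* unit $i$ means replacing $b_i$ by the largest hull rate below it. This changes the rate by an integer in $[1,g]$ and does not increase $r_i$. Indeed, the convex envelope of $r_i$ has minimum zero at $b_i^*$ and equals $r_i$ at hull rates. If the new rate is at least $b_i^*$, the claim follows by monotonicity. Otherwise $b_i^*$ lies strictly inside the edge that starts at the new rate, so the envelope vanishes on that edge. *Raising* a unit with $b_i<b_i^*$ is symmetric.

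Take an optimal allocation with least $\sum|d_k|$, and suppose $d_k\ge(g-1)\Delta+g$. Since $d_0=d_N=0$, at least $g$ units $i\le k$ can be lowered and at least $g$ units $i>k$ can be raised. Take the $g$ of each kind nearest to $k$.

Their two lists of rate changes have nonempty sublists with equal sums. To see this, let $\alpha_0,\dots,\alpha_g$ and $\beta_0,\dots,\beta_g$ be the prefix sums, named so that $\alpha_g\le\beta_g$. Match each $\alpha_j$ to the least $\beta_{j'}\ge\alpha_j$. The $g+1$ differences lie in $[0,g-1]$, so two of them coincide, which gives the sublists.

Perform the changes in these sublists. Consider a time $p\le k$ such that $j\ge1$ of the $g$ left units are at or before $p$. Then $x_p$ falls by at most $jg$, whereas
$$d_p\ge d_k-(g-j)\Delta\ge jg.$$
The same holds at a time $p>k$ with $j\ge1$ of the $g$ right units after it. Other cumulated rates do not change, and none rises.

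Every cumulated rate therefore stays between its old value and $x^*_p$. The new allocation is feasible, is optimal by (4), and has smaller $\sum|d_k|$. This is a contradiction. Negative $d_k$ is treated symmetrically. □

The relaxed problem has an integral solution, since its constraint matrix is an interval matrix. For $g=1$, the theorem says that this solution is optimal, as stated without proof in [2].

The bound is nearly attained. Let $g\ge2$ be coprime to $\Delta$. Take $g-1$ units whose rates are $\Delta$ and the multiples of $g$ in $[0,\Delta]$, with distortion $b^2$. Follow them by $\Delta$ units with rates $\{0,g\}$ and zero distortion, and fix the total at $(g-1)\Delta$. The relaxed solution gives the first $g-1$ units no bits. Reduction modulo $g$ shows that every feasible allocation gives each of them $\Delta$ bits. For $g=\Delta-1$ the distance is $\Delta(\Delta-2)$.

To avoid visiting so many states, we study blocks of units in which (1) plays no role, so that the units can be taken in any order. For an allocation $f$ on a set $X$ of units and $Y\subseteq X$, write $f(Y)=\sum_{i\in Y}f_i$. Let $K_X(s)$ be the least distortion of an allocation on $X$ with total $s$, or $\infty$ if there is none. Call $X$ *generic* if every attainable total has a unique minimizer, and let $F(X)$ be the set of these minimizers. Genericity will be secured by perturbation in Sec. 4.5.

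The **block problem** is the following. We are given a set $I$ of $m\le2\Delta$ units and an array $A$ indexed by $[0,W-m\Delta)$, where $m\Delta<W=O(\Delta^2)$. We must compute $A\oplus K_I$, with a minimizing index $a$, called the *source*, for each finite entry.

It is convenient to take positions modulo $W$. Extend $A$ to $\{0,\dots,W-1\}$ and replace all missing or infinite entries by one very large integer. Genuine sources never wrap around, and an entry of $A\oplus K_I$ is infinite exactly when its best source is artificial.

For $X\subseteq I$, an *$X$-path* is a pair $(a,f)$ of a source and an allocation on $X$. Its *node at layer* $Y\subseteq X$ is $a+f(Y)\bmod W$, and it *ends* at its node at layer $X$. Its cost is
$$W\Big(A(a)+\sum_{i\in X}D_i(f_i)\Big)+a.$$
Let $A_X(z)$ be the least cost of an $X$-path ending at $z$. The block problem amounts to computing $A_I$.

The residue of $A_X(z)$ modulo $W$ gives the source, and hence the total $f(X)$. Thus, for generic $X$, there are exactly $W$ optimal $X$-paths, one for each end, and their allocations lie in $F(X)$. The restriction of an optimal $X$-path to $Y\subseteq X$ is an optimal $Y$-path.

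LEMMA 3.2. **(The Exchange Property)** *Let $X$ and $X'$ be generic.*

*(i) If $f\in F(X)$, $f'\in F(X')$, $Y\subseteq X\cap X'$ and $f(Y)=f'(Y)$, then $f$ and $f'$ agree on $Y$.*

*(ii) Two optimal $X$-paths with the same node at layer $Y$ have the same source and agree on $Y$.*

*Proof.* Swap the parts on $Y$, together with the sources in case (ii). This preserves both totals in (i), both ends in (ii), and the sum of the two costs. The new solutions are therefore optimal, and by uniqueness they equal the old ones. □

LEMMA 3.3. **(The Prediction Property)** *Let $X\subseteq I$ be generic, and let $P$ contain each unit of $X$ independently with probability at least $1/2$. W.h.p., any two members of $F(X)$ with the same total on $P$ differ in at most $h$ units.*

*Proof.* By Lemma 3.2(i), such members agree on $P$. For a pair that differs in more than $h$ units, this has probability at most $2^{-h}$. There are at most $(m\Delta+1)^2$ pairs. □

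The next property underlies the screening test. Call a position *simple* at layer $Y$ if it is the layer-$Y$ node of exactly one optimal $X$-path.

LEMMA 3.4. **(The Filling Property)** *Let $X\subseteq I$ be generic, and let $Y\subseteq X$ be a random set that omits each unit with probability at most $q$. The expected number of non-simple positions at layer $Y$ is at most $2qW\ln W$.*

*Proof.* Shearer's inequality [22] states that if a random set of coordinates contains each coordinate with probability at least $1-q$, then the projection of a random vector on it has, on average, at least $1-q$ times the full entropy. Apply this to a uniformly chosen optimal $X$-path, always retaining the source. The full entropy is $\ln W$.

By Lemma 3.2(ii), the number $M$ of occupied positions at layer $Y$ is the number of distinct projections. Hence $\mathbb E\ln M\ge(1-q)\ln W$, and
$$\mathbb EM\ge W^{1-q}\ge W-qW\ln W.$$
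There are $W-M$ empty positions. As there are $W$ paths, at most $W-M$ positions are multiply occupied. □

We also need to know that trajectories with distant starting points are seldom close at a random layer.

LEMMA 3.5. **(The Spreading Property)** *Let $s_i\in[-\Delta,\Delta]$. Choose $q$ uniformly from an interval of length $1/(24h)$ inside $[1/(24h),1/2]$. Let $T$ be the sum of the $s_i$ after each is omitted independently with probability $q$. For $\delta\ne0$ and $\gamma\ge\Delta$,*
$$\Pr(|\delta+T|\le\gamma)\le O(h^2\gamma/|\delta|)+2e^{-2h}.$$

*Proof.* Put $\mu=\sum s_i$, $\sigma^2=\sum s_i^2$ and $\kappa=\sigma\sqrt h+\gamma$. Call $q$ critical if $|\delta+(1-q)\mu|\le\kappa$. For noncritical $q$, Hoeffding's inequality bounds the conditional probability by $2e^{-2h}$.

The probability that $q$ is critical is at most $96h\kappa/|\delta|$. This is trivial if $|\delta|\le2\kappa$. Otherwise a critical value requires $|\mu|\ge|\delta|/2$, and the critical values lie in an interval of length $2\kappa/|\mu|$.

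Given $q$, the variance of $T$ is at least $\sigma^2/(48h)$, and its centered summands are bounded by $\Delta$. The Berry–Esseen theorem then bounds the conditional probability by $\min\{1,O(\gamma\sqrt h/\sigma)\}$, read as 1 if $\sigma=0$. The product of this bound and $\kappa$ is $O(h\gamma)$, which gives the claim. □

## 4 EFFICIENT BIT ALLOCATION ALGORITHMS

### 4.1 The basic block progression algorithm

Solve the relaxed problem, and report infeasibility if it has no solution. Otherwise intersect $[L_k,U_k]$ with the integers within $\Delta^2$ of $x_k^*$. By Theorem 3.1 this preserves the optimal value.

Next set $L_0=U_0=0$ and, by two scans, replace the bounds with
$$\max_j\{L_j-\Delta\max(0,j-k)\}\quad\text{and}\quad\min_j\{U_j+\Delta\max(0,k-j)\}.$$
Since rates lie in $[0,\Delta]$, the feasible set is unchanged. Both boundaries now increase by an amount in $[0,\Delta]$ at every step.

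Let $m_0$ be the least power of two that is at least $\min(N,\Delta)$. Then $m_0\le2\Delta$ and $U_k-L_k\le2m_0\Delta$. Pad $N$ to a multiple of $m_0$ with units of rate zero and unchanged bounds. This at most triples $N$.

The following procedure carries an array of least distortions, indexed by cumulated rate, from time $p$ to time $p+m$ under (1). We apply it to successive blocks of $m_0$ units, starting from $A(0)=0$.

ALGORITHM 1. **(The Block Progression Algorithm)** *Input: $p$, a power of two $m$, and an array $A$ on $[L_p,U_p]$.*

**S0** (Single unit) If $m=1$, solve the block problem for $A$ and unit $p+1$, discard the states outside $[L_{p+1},U_{p+1}]$, and return.

**S1** (Interior states) Call $a$ *safe* if $L_{p+m}\le a\le U_p-m\Delta$. Solve the block problem for the safe entries of $A$ and units $p+1,\dots,p+m$.

**S2** (Boundary states) Carry the other entries through the first $m/2$ units by one recursive call. Carry the result through the last $m/2$ units by another.

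**S3** Return the entrywise minimum of the results of S1 and S2.

LEMMA 4.1. **(The Reduction to Blocks)** *Algorithm 1 is correct. Apart from its recursive calls, a call with $m$ units needs $\tilde O(m\Delta)$ time and two block problems with $W=O(m\Delta)$.*

*Proof.* The boundaries are nondecreasing, so every path from a safe state obeys (1) throughout the block. Correctness follows by induction.

We claim that all finite input entries of a call lie within $3m\Delta$ of a boundary. This holds for $m=m_0$. With $m'=m/2$, an unsafe state is within $2m'\Delta$ of a boundary. Over the next $m'$ units, its distance from that boundary grows by at most $m'\Delta$. The claim thus passes to both recursive calls. Each array can therefore be stored as two intervals of length $O(m\Delta)$, with one block problem for each. □

### 4.2 Solving a block in stages

Put
$$\ell=\lfloor\Delta^{(2-\rho)/59}\rfloor .$$
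If $\ell<h$, then $\Delta$ is polylogarithmic, and the ordinary trellis search between the narrowed boundaries takes $O(N\Delta^3)=\tilde O(N)$ steps. We therefore assume $\ell\ge h$.

A *table* of a generic set $X$, with a designated subset $P$ (empty unless stated), provides:

- the function $K_X$;
- the number $f(P)$ for every $f\in F(X)$;
- on request, the member of $F(X)$ with a given total, in time $\tilde O(|X|+1)$.

Until Sec. 4.5 we suppose that tables are available and that the sets concerned are generic. Our aim is to solve the block problem in expected time $\tilde O(W\Delta/\ell)$.

If $m<\ell^{15}$, cut $A$ and $K_I$ into pieces of length $\Delta$ and convolve all pairs of pieces. This costs $\tilde O(Wm\Delta^{\rho-1})$, which is within the aim. From now on, let $m\ge\ell^{15}$.

Starting from $I$, repeatedly retain each unit with probability $1/2$. After $h$ repetitions the set is empty w.h.p., and $A_\emptyset$ is known. We climb back through these sets in $h$ *stages*. In each stage, $P$ is the random half retained from a set $R$, the array $A_P$ is known, and $A_R$ is wanted. Write $Q=R\setminus P$.

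Let $t(y)$ be the total of an optimal $P$-path ending at $y$, which is determined by $A_P(y)$. For generic $X\supseteq P$, define
$$E_X(t)=\{f(X\setminus P):f\in F(X),\ f(P)=t\}.$$
Since optimal paths restrict to optimal paths,

$$A_X(z)=\min\{A_P(y)+WK_{X\setminus P}(e):\ e\in E_X(t(y)),\ y+e\equiv z\}. \tag{5}$$

To *try* a pair $(y,e)$ is to offer its value in (5) to position $y+e$. Trying additional pairs is harmless, as every finite value offered is the cost of a path. To *expand* $y$ is to try all $e\in E_R(t(y))$, with $X=R$.

By Lemma 3.3, each $E_R(t)$ lies in an interval of length $h\Delta$. Expanding every position thus completes the stage in time $\tilde O(W\Delta)$. It remains to save a factor $\ell$.

### 4.3 Acceleration by screening

We use the parameters
$$\Gamma=\ell^4\Delta,\qquad n=\ell^7,\qquad\theta=\ell^{-41}.$$

Call $y$ *light* if $|E_R(t(y))|\le\Delta/\ell$, and *heavy* otherwise. Scan the sets $E_R(t)$ of size greater than $\Delta/\ell$, and select each one that is disjoint from those already selected. For each selected $t$, choose one $f\in F(R)$ with $f(P)=t$, and call its restriction to $Q$ a *center*.

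For heavy $y$, the set $E_R(t(y))$ meets a selected set. Let $c_y$ be the center of that set. A common element corresponds to a common allocation on $Q$, by Lemma 3.2(i). Two uses of Lemma 3.3 then give

$$f\in F(R),\ f(P)=t(y)\ \Longrightarrow\ f\text{ and }c_y\text{ differ in at most }2h\text{ units of }Q. \tag{6}$$

The selected sets are disjoint, each has more than $\Delta/\ell$ elements, and each lies within $h\Delta$ of its center's total. There are thus at most $2m\ell$ centers, and

$$\text{for }k\ge h,\text{ an interval of length }k\Delta\text{ contains }c(Q)\text{ for at most }4k\ell\text{ centers }c. \tag{7}$$

Divide the centers into *groups* according to $\lfloor c(Q)/\Gamma\rfloor$. There are $G\le m/\ell^4+1$ groups, each with at most $4\ell^5$ centers. Let $J(y)$ be the group of $c_y$, and put
$$Z(y)=\{y+e\bmod W:\ |e-c_y(Q)|\le2h\Delta\}.$$
By (6), every optimal $R$-path whose node at layer $P$ is a heavy position $y$ ends in $Z(y)$. Also,

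$$z\in Z(y),\ c\in J(y)\ \Longrightarrow\ z-c(Q)\text{ is within cyclic distance }2\Gamma\text{ of }y. \tag{8}$$

Divide the heavy positions into *cells* according to the pair $(\lfloor y/\Gamma\rfloor,J(y))$. A cell is *crowded* if it has more than $\Delta/\ell^{50}$ members. Heavy positions in the other cells are *scattered*. Light positions are cheap to expand, and crowded cells suit fast convolution. The screening test deals with the scattered positions.

ALGORITHM 2. **(The Screening Algorithm for One Stage)**

**S0** (Light positions) Form the centers, groups and cells. Expand all light positions.

**S1** (Crowded cells) For each crowded cell, convolve its length-$\Gamma$ piece of $A_P$ with the piece of $WK_Q$ that covers the group's range of totals, widened by $2h\Delta$ on each side. Offer the resulting values.

Repeat S2–S5 independently $h$ times, and return the least value offered to each position.

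**S2** (Random layers) Choose $\tau$ uniformly in $[1/(24h),1/(12h)]$, and independent $\tau_i$ uniformly in $[0,1]$ for $i\in Q$. For $0\le j\le n$, put
$$X_j=P\cup\{i\in Q:\tau_i>\tau+j\theta\}.$$

**S3** (Probes) Sample each position independently with probability $1/\ell$. Using (5) with $X=X_0$, compute the optimal $X_0$-paths that end at sampled positions. Call these paths *probes*. Expand the layer-$P$ node of every probe.

**S4** (Scores) Put $\chi_j(x)=1-\ell$ if $x$ is the layer-$X_j$ node of a probe, and $\chi_j(x)=1$ otherwise. Choose independent uniform signs $\xi_c$. For all positions $z$ and groups $J$, compute
$$V(z,J)=\sum_{c\in J}\xi_c\,v(z,c),\qquad\text{where}\quad v(z,c)=\sum_{j=1}^n\chi_j\big(z-c(R\setminus X_j)\big).$$

**S5** (Survivors) For every scattered $y$ and every $z=y+e\in Z(y)$ with $|V(z,J(y))|\ge n$, try $(y,e)$.

The score $v(z,c)$ follows the center $c$ backward from $z$ and records its encounters with probes. A correct center avoids them. A wrong one typically crosses $n$ different optimal paths, and its score has mean zero. Only the group sums $V$ will be computed explicitly. The random real numbers can be rounded to $O(h)$ bits with negligible effect.

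LEMMA 4.2. **(Correctness of Screening)** *Algorithm 2 returns $A_R$ w.h.p.*

*Proof.* Let $(a,f)$ be the optimal $R$-path ending at $z$, and let $y$ be its node at layer $P$. If $y$ is not scattered, S0 or S1 offers the correct value.

Suppose $y$ is scattered, and consider one repetition. Since $\tau+n\theta\le1/(8h)$, (6) shows that $f$ and $c_y$ agree on $R\setminus X_n$ with probability at least $3/4$. In that event, $z-c_y(R\setminus X_j)$ is the layer-$X_j$ node of $(a,f)$ for every $j$.

The restriction of $(a,f)$ to $X_0$ is an optimal $X_0$-path. If a probe shares one of these nodes, then by Lemma 3.2(ii) its node at layer $P$ is $y$, and S3 expands $y$. Otherwise $v(z,c_y)=n$. Whatever the other signs are, one of the two values of $\xi_{c_y}$ then gives $|V(z,J(y))|\ge n$, and S5 offers the correct value.

Each repetition thus succeeds for $z$ with probability at least $3/8$. The probability that some position is missed is at most $W(5/8)^h$. □

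### 4.4 Complexity of the screening algorithm

LEMMA 4.3. **(The Number of Survivors)** *Outside events of negligible probability, the expected number of pairs tried in one execution of S5 is $\tilde O(W\Delta/\ell)$.*

*Proof.* For a position $z$ and a center $c$, write $x_j=z-c(R\setminus X_j)$. Call $(z,c)$ *regular* if each $x_j$, $1\le j\le n$, is simple at layer $X_j$ with respect to the optimal $X_0$-paths, and the $n$ paths through these nodes are distinct. Regularity depends on the layers but not on the sample or the signs.

For a regular pair, $v(z,c)$ is a sum of $n$ independent variables of mean zero and variance $\ell-1$. If $(z,c)$ is regular for all $c\in J$, the random signs remove the cross terms in $V^2$, and
$$\Pr(|V(z,J)|\ge n)\le\frac{4\ell^5\cdot n\ell}{n^2}=\frac4\ell .$$
There are $O(Wh\Delta)$ pairs $(y,z)$ with $z\in Z(y)$, so these cases contribute $\tilde O(W\Delta/\ell)$.

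It remains to count the triples $(y,z,c)$ with $y$ scattered, $z\in Z(y)$, $c\in J(y)$ and $(z,c)$ irregular. They are of two kinds.

*(a) Some $x_j$ is not simple.* Fix $j$ and a rank $\nu\le4\ell^5$. Let $c^y$ be the $\nu$th center of $J(y)$, ignoring those $y$ for which there is none. These centers are fixed before S2. Put
$$p(y)=y+c^y(X_j\setminus P),$$
and let $w(x)$ count the $y$ for which $p(y)$ is within cyclic distance $2\Gamma$ of $x$. By (8), at most $w(x)$ triples of rank $\nu$ have $x_j=x$.

Let $y,y'$ be at cyclic distance $k\ge1$. Apply Lemma 3.5 with $s_i=c_i^y-c_i^{y'}$, $q=\tau+j\theta$ and $\gamma=4\Gamma$. Only $O(1)$ integers $\delta\equiv y-y'\pmod W$ are relevant, and each has $|\delta|\ge k$. Hence $p(y)$ and $p(y')$ are within $4\Gamma$ of each other with probability $\tilde O(\Gamma/k)$.

Summing the harmonic series, the expected number of such close pairs, including those with $y=y'$, is $\tilde O(W\Gamma)$. Each contributes at most $4\Gamma+1$ to $\sum_xw(x)^2$, and other pairs contribute nothing. Thus
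$$\mathbb E\sum_xw(x)^2=\tilde O(W\Gamma^2).$$

Given $\tau$ and $X_0$, a unit of $X_0$ is absent from $X_j$ with probability at most $2n\theta=2\ell^{-34}$. By Lemma 3.4, the expected number of non-simple positions is $\tilde O(W\ell^{-34})$. The Cauchy–Schwarz inequality, over positions and outcomes together, gives
$$\mathbb E\sum_{x\text{ not simple}}w(x)=\tilde O(W\Gamma\ell^{-17})=\tilde O(W\Delta\ell^{-13}).$$
There are at most $4\ell^{12}$ choices of $(j,\nu)$, so the total is $\tilde O(W\Delta/\ell)$.

*(b) One optimal $X_0$-path $(a',f')$ passes through both $x_j$ and $x_{j'}$, with $j<j'$.* Then $c$ and $f'$ have congruent totals on $X_j\setminus X_{j'}$. The totals are equal, because $W>m\Delta$. By Lemma 3.2(i), $c$ and $f'$ agree on that set, and in particular on $X_j\setminus X_{j+1}$.

Put $\Lambda=h/\theta$. Given $\tau$ and $X_0$, each unit of $X_0\setminus P$ falls in $X_j\setminus X_{j+1}$ independently with probability at least $\theta$. A given set of $\Lambda$ or more units is therefore missed with probability at most $e^{-h}$. By a union bound over $c$, $f'$ and $j$, w.h.p. case (b) occurs only when $c$ and $f'$ differ in fewer than $\Lambda$ units of $X_0\setminus P$.

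Each unit of $Q$ belongs to $X_0$ with probability at least $3/4$. So, w.h.p., any two centers that differ in at least $4\Lambda$ units of $Q$ differ in at least $2\Lambda$ units of $X_0\setminus P$. The centers that can occur with a given $f'$ consequently differ pairwise in fewer than $4\Lambda$ units. Their totals lie in an interval of length $4\Lambda\Delta$, and by (7) there are at most $16\Lambda\ell$ of them.

The index $j$, the path and the center determine $z$. By (8), $y$ then lies in one of $O(1)$ cells, none of them crowded. The number of triples is therefore
$$O\big(n\cdot W\cdot\Lambda\ell\cdot\Delta\ell^{-50}\big)=O(hW\Delta/\ell).\qquad\square$$

LEMMA 4.4. **(Evaluation of the Scores)** *W.h.p., given the arrays $\chi_j$, all values $V(z,J)$ can be computed in time $\tilde O(W\Delta/\ell)$.*

*Proof.* Writing out the centers and all shifts $c(R\setminus X_j)$ takes $\tilde O(m^2\ell)=\tilde O(W\ell)$ time.

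For $c,c'$ in one group, and given $\tau$, the difference $c(R\setminus X_0)-c'(R\setminus X_0)$ is a sum of independent terms whose mean has absolute value at most $\Gamma$. By Hoeffding's inequality, w.h.p. it is at most $\Gamma+\Delta\sqrt{mh}$ in absolute value. Likewise, $|X_0\setminus X_n|\le n\theta m+\sqrt{mh}$ w.h.p. Since $m\ge\ell^{15}$ and $\ell\ge h$, all shifts belonging to one group $J$ lie in an interval of length $O(m\Delta/n)=O(W/n)$. Let $o_J$ be the least of them.

With $k=\lceil W/n\rceil$, define polynomials in $\zeta$ by
$$\sum_{x=0}^{W-1}\chi_j(x)\zeta^x=\sum_{i=0}^{n-1}\zeta^{ik}\Phi_{ij}(\zeta),\qquad \Psi_{jJ}(\zeta)=\sum_{c\in J}\xi_c\,\zeta^{c(R\setminus X_j)-o_J},$$
where $\deg\Phi_{ij}<k$. Then
$$\sum_zV(z,J)\zeta^z\equiv\zeta^{o_J}\sum_{i=0}^{n-1}\zeta^{ik}(\Phi\Psi)_{iJ}\pmod{\zeta^W-1}.$$

Here $\Phi$ is $n\times n$, $\Psi$ is $n\times G$, and all entries have degree $O(W/n)$. Work modulo a prime larger than twice the possible values of $|V|$. A polynomial operation then costs $\tilde O(W/n)$. Two $n\times n$ matrices can be multiplied in $O(n^{2.4})$ ring operations [23]. The time is therefore
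$$\tilde O\big(\lceil G/n\rceil\,n^{2.4}\,W/n\big)=\tilde O\big(W(\Delta\ell^{-1.2}+\ell^{9.8})\big)=\tilde O(W\Delta/\ell),$$
where we used $m\le2\Delta$ and $\ell^{59}\le\Delta$. Forming the matrices and assembling the results takes $\tilde O(W(n+G))$ more time, which is within the same bound. □

THEOREM 4.5. **(The Cost of a Block)** *W.h.p., the block problem is solved correctly, in expected time $\tilde O(W\Delta/\ell)$, using $O(h^2)$ tables of subsets of $I$, including $I$ itself. These subsets are chosen independently of the distortions and of $A$.*

*Proof.* The case $m<\ell^{15}$ was settled in Sec. 4.2. Otherwise there are $h$ stages. A stage uses the tables of $R$ and $Q$, and those of $X_0$ and $X_0\setminus P$ for each repetition. The subset $P$ is designated in $R$ and in $X_0$.

In S0, the sets $E_R(t)$ have total size at most $m\Delta+1$, and the expansions try at most $W\Delta/\ell$ pairs.

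In S1, there are at most $W\ell^{50}/\Delta$ crowded cells, each needing one convolution of length $O(\Gamma)$. The cost is $\tilde O(W\ell^{58}\Delta^{\rho-1})$, which is $\tilde O(W\Delta/\ell)$ by the choice of $\ell$.

For S3, condition on $R$, $\tau$ and $X_0$. The units of $X_0$ then belong to $P$ independently with probability $1/(2-\tau)\ge1/2$. By Lemma 3.3, w.h.p. each $E_{X_0}(t)$ lies in an interval of length $h\Delta$. For each $y$ we try just the sampled ends in the corresponding interval, at expected total cost $\tilde O(W\Delta/\ell)$. There are $W/\ell$ probes on average. Writing out a probe, marking its nodes and expanding its layer-$P$ node cost $\tilde O(\Delta)$.

Lemma 4.4 covers S4. In S5 we keep, for each group, a sorted list of the positions that pass the test. The time is $\tilde O(WG)$ plus $\tilde O(1)$ for each pair tried, and Lemma 4.3 applies. Correctness is Lemma 4.2. □

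### 4.5 Construction of the tables and proof of the main theorem

Put $r=\lceil\ell^{1/60}\rceil\ge2$. Tables of at most one unit are immediate. For a set $X$ of $m>1$ units with designated subset $P$, split each of $P$ and $X\setminus P$, in index order, into at most $r$ parts of size at most $\lceil m/r\rceil$. Start with the one-entry array $A(0)=0$ and solve the block problem for each part in turn, taking the parts of $P$ first. Each of these problems has $W=O(m\Delta)$, and the last array is $K_X$.

Following the sources backward gives, in $O(r)$ steps, the totals of any member of $F(X)$ on all the parts. This provides $f(P)$. The whole member is recovered by descending into the tables of the parts.

By Theorem 4.5, the expected time $T(m)$ for a table of at most $m$ units satisfies
$$T(m)\le\tilde O(rm\Delta^2/\ell)+O(rh^2)\,T(\lceil m/r\rceil),\qquad T(1)=\tilde O(\Delta).$$
Since $m\le2\Delta$ and $r$ is at least a fixed power of $\Delta$, the recursion has constant depth, depending only on $\rho$. The factors $h^2$ therefore accumulate only to a polylogarithm, and

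$$T(m)=\tilde O(m\Delta^2\ell^{-59/60})=\tilde O(m\Delta^{2-\varepsilon}). \tag{9}$$

*Proof of Theorem 2.1.* Narrow the boundaries as in Sec. 4.1. Then replace each $D_i(b)$ by $(NH+1)D_i(b)+\eta_{i,b}$, where the $\eta_{i,b}$ are independent and uniform in $\{1,\dots,H\}$ and $H$ is a large power of $N\Delta$. An optimum for the new distortions is an optimum for the old ones.

The isolation lemma [24] states that, under such random weights on $M$ elements, any fixed nonempty family of subsets has a unique lightest member with probability at least $1-M/H$. Apply it to the old minimizers for each set and total. The algorithm requests polynomially many tables, and their sets are chosen independently of the $\eta_{i,b}$. All these sets are therefore generic w.h.p.

Run Algorithm 1. There are polynomially many events asserted to hold w.h.p., so with probability at least $9/10$ none fails. In that case every block problem is solved correctly. The least entry of the final array is then the optimum, and an all-infinite array signifies infeasibility. The stored sources and tables yield the allocation.

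By Lemma 4.1, Theorem 4.5 and (9), a call with $m$ units costs $\tilde O(m\Delta^{2-\varepsilon})$ in expectation, excluding its recursive calls and counting work up to the first failure. There are $O(N/m)$ calls for each of $O(\log\Delta)$ sizes $m$. The expected total is $\tilde O(N\Delta^{2-\varepsilon})$, which also covers the relaxed problem. Stop the algorithm at ten times this bound. By Markov's inequality, it succeeds with probability at least $4/5$. □

### 4.6 Consequences and a converse

COROLLARY 4.6. **(Lot Sizing and Tardy Jobs)** *With integer data, and with $\varepsilon$ and the success probability as in Theorem 2.1:*

*(i) Single-item lot sizing over $N$ periods, with integer production quantities at most $\Delta$, arbitrary tabulated production costs, linear holding costs and inventory bounds, is solvable in time $\tilde O(N\Delta^{2-\varepsilon})$.*

*(ii) The weighted number of tardy jobs among $N$ jobs on one machine, with processing times at most $\Delta$, can be minimized in time $\tilde O(N\Delta^{2-\varepsilon})$.*

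*Proof.* In (i), inventory is cumulated production minus cumulated demand, plus the initial stock. Its bounds have the form (1), and linear holding costs can be absorbed into the production costs.

In (ii), sort the jobs by due date, which is an optimal order for the early jobs [6]. A job with processing time $p$ and weight $w$ becomes a unit with $D(0)=w$ and $D(p)=0$. Take $L_k=0$ and let $U_k$ be the $k$th due date. □

Fast convolution is necessary for a bound of this kind. Three units with a fixed total rate compute $\min_{i,j}(\alpha_i+\beta_j+\gamma_{i+j})$ for arbitrary integer sequences of length $\Theta(\Delta)$. A truly subquadratic algorithm for this minimum gives one for $(\min,+)$ convolution [25]. So any algorithm for (2) with time $\tilde O(N\Delta^{2-\varepsilon'})$, $\varepsilon'>0$, yields truly subquadratic convolution, randomized if the algorithm is.

## 5 CONCLUSION

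For independent coding with integer data, optimal bit allocation under two-sided constraints on the cumulated rates can be computed in randomized time $\tilde O(N\Delta^{2-\varepsilon})$, for any buffer size and any D-R relations. The Lagrange-multiplier solution locates an optimum to within $\Delta^2$ bits, and no smaller order is possible in general. Screening by sampled optimal paths then finds an optimum in less time than it takes to list the states of that neighborhood.

The result concerns asymptotic complexity. The saving in the exponent is small, we have not optimized it, and the hidden factors are far too large for a practical encoder. It remains open whether time $\tilde O(N\Delta^\rho)$ can be attained and whether the randomization can be removed. Dependent coding is not covered, since the proofs reorder the units within a block.
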